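# Gaussian Selective Inference with Randomization after Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that inference conditional on a polyhedral selection event reduces, in closed form, to inference for an untruncated Gaussian vector. Using random numbers drawn *after* selection, we construct an estimator and a covariance matrix that are within total variation $\delta$ of an exactly Gaussian pair. The bound holds in every dimension, for every mean, and however rare the selection event. The selection itself need not be randomized. Every classical Gaussian procedure thus becomes a selective procedure, with error rate increased by at most $\delta$.

Suppose that the LASSO selects $k$ features with bounded condition number. At every level of randomization, the standard error of each contrast is then typically within a factor of order $\sqrt{\log(k/\delta)}$ of the length of any exact interval. This factor cannot be improved. For general polyhedra, the attainable covariance matrices are governed, up to logarithmic factors, by the ellipsoids inscribed in the selection region at the observed data.

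## 1 Introduction

The polyhedral method of Lee et al. (2016) corrects for the LASSO by replacing a Gaussian law with a truncated one. Its pivot is exact, but it handles one linear contrast at a time. Confidence ellipsoids, tests for groups and multiple testing procedures that use a known covariance all rely on the joint Gaussian law, which selection destroys.

Panigrahi and Taylor (2023) tried to recover this law. After a randomized selection, they treat an approximate maximum likelihood estimator (MLE) as Gaussian, with the inverse observed information as its covariance. Panigrahi, Fry and Taylor (2024) found that the resulting 90% intervals can cover only about 86% of the time, and that such failures are hard to anticipate. They obtained an exact closed-form pivot by conditioning on more information. That pivot loses power and again treats one contrast at a time. Data splitting keeps the joint Gaussian law, but discards all the information used for selection.

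This leaves a basic question. Can a closed-form, jointly Gaussian pivot be valid in finite samples and still use the information that selection leaves behind?

In this paper we show that it can, even after the ordinary LASSO on the full data. The construction replaces the barrier function in the approximate MLE with a random quadratic. We prove the following.

1. The resulting pivot is jointly Gaussian up to a prescribed total variation error $\delta$, uniformly in the mean (Theorems 3.1 and 4.1).
2. For well-conditioned LASSO models, this one pivot competes in every direction with every exact interval, up to a factor of order $\sqrt{\log(k/\delta)}$. No Gaussian pivot can avoid that factor in general (Theorems 3.2 and 3.3).
3. Under randomized selection its covariance is always smaller than that of data splitting. Its intervals can be shorter than those of Panigrahi, Fry and Taylor by a power of $k$ (Proposition 3.2).
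4. For arbitrary polyhedra, we determine the best attainable covariance up to logarithmic factors (Theorem 4.2).

Section 2 gives background and a one-dimensional example. Section 3 treats the LASSO, and Section 4 treats general selection rules. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background

### 2.1 Some preliminaries

We write $\phi(\cdot;\theta,\Theta)$ for the $\mathcal N(\theta,\Theta)$ density. The standard normal density, distribution function and survival function are $\phi$, $\Phi$ and $\bar\Phi$. The letter $C$ denotes absolute constants that may change from line to line.

Let $y\sim\mathcal N(\mu,\sigma^2I_n)$, with $\sigma$ known and $\mu\in\mathbb R^n$ arbitrary. Let $X\in\mathbb R^{n\times p}$ be fixed, with columns in general position. For $\tau\ge0$, draw $\tilde w\sim\mathcal N(0,\tau^2\sigma^2I_n)$ independently of $y$ and solve

$$
\underset{b\in\mathbb R^p}{\text{minimize}}\ \ \tfrac12\|y-Xb\|_2^2+\lambda\|b\|_1-(X^\top\tilde w)^\top b .
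$$

For $\tau>0$ this is the carving-type randomization of Panigrahi, Fry and Taylor (2024), with $\tau$ measured in units of $\sigma$. For $\tau=0$ it is the ordinary LASSO.

Let $\mathcal H$ be the event that the solution has support $\mathcal E$ and signs $\mathcal S$. We assume that $\mathcal H$ has positive probability and that $k=|\mathcal E|\ge1$. Put

$$
\beta=(X_{\mathcal E}^\top X_{\mathcal E})^{-1}X_{\mathcal E}^\top\mu,\qquad
\hat\beta=(X_{\mathcal E}^\top X_{\mathcal E})^{-1}X_{\mathcal E}^\top y,
$$

$$
\Sigma=\sigma^2(X_{\mathcal E}^\top X_{\mathcal E})^{-1},\qquad
h=\lambda(X_{\mathcal E}^\top X_{\mathcal E})^{-1}\mathcal S .
$$

Our target is $\beta$. On $\mathcal H$, the nonzero part of the solution is

$$
O=\hat\beta-h+(X_{\mathcal E}^\top X_{\mathcal E})^{-1}X_{\mathcal E}^\top\tilde w .
$$

Before conditioning, $\hat\beta\sim\mathcal N(\beta,\Sigma)$ and $O\mid\hat\beta\sim\mathcal N(\hat\beta-h,\tau^2\Sigma)$.

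By the KKT conditions, $\mathcal H$ is the intersection of $\{\mathcal S_jO_j>0\text{ for all }j\}$ with an event determined by the residual of $y+\tilde w$ on $X_{\mathcal E}$ (Lee et al., 2016). The residuals of $y$ and $\tilde w$ are independent of $(\hat\beta,O)$. Hence only the $k$ sign constraints affect the conditional law of $(\hat\beta,O)$.

Unless we say otherwise, all probabilities below are conditional on the selection event.

**Definition.** A possibly randomized statistic $(\hat b,\hat\Sigma)$, with $\hat\Sigma$ positive definite, is a *$\delta$-Gaussian pair* if, for every value of the mean,

$$
d_{\rm TV}\Big(\text{law of }(\hat b,\hat\Sigma),\ \text{law of }(\beta+\hat\Sigma^{1/2}\zeta,\hat\Sigma)\Big)\le\delta .
$$

Here $\zeta$ is a standard Gaussian vector independent of everything else. We call the second law the *ideal experiment*.

Up to error $\delta$, the pivot $\hat\Sigma^{-1/2}(\hat b-\beta)$ is therefore standard Gaussian and independent of $\hat\Sigma$.

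### 2.2 Existing work

**Exact pivots.** Fix a contrast $c^\top\beta$ and write $c^\top\hat\beta=\eta^\top y$. Let $\hat\Gamma$ be the projection of $y$ orthogonal to $\eta$. Optimal unbiased inference uses the law of $c^\top\hat\beta$ given $\mathcal H$ and $\hat\Gamma$ (Fithian et al., 2014). For $\tau=0$ this is the truncated normal law of the polyhedral method. For $\tau>0$ it involves a $k$-dimensional orthant probability.

For the coefficient $\beta_j$, Panigrahi, Fry and Taylor (2024) remove this integral by also conditioning on $O-\Sigma e_jO_j/\Sigma_{jj}$. The pair $(\hat\beta_j,O_j)$ is then bivariate Gaussian, with $O_j$ confined to an interval. We call their pivot the *bivariate pivot*.

**The MLE method.** For $\tau>0$, the estimator and covariance of Panigrahi and Taylor (2023) can be written as

$$
\hat\beta+\Sigma\nabla F(\hat\beta),\qquad \Sigma+\Sigma\nabla^2F(\hat\beta)\Sigma, \tag{1}
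$$

where

$$
F(x)=\min_o\Big\{\frac1{2\tau^2}(o-x+h)^\top\Sigma^{-1}(o-x+h)+\mathrm{Barr}(o)\Big\}
$$

and $\mathrm{Barr}$ is a barrier for the sign constraints.

**Data splitting.** For $\tau>0$, the estimator $\hat\beta+(\hat\beta-h-O)/\tau^2$ is exactly $\mathcal N(\beta,(1+\tau^{-2})\Sigma)$ given $\mathcal H$ (Rasines and Young, 2023; Leiner et al., 2025). It pays the factor $1+\tau^{-2}$ even when selection is nearly certain.

### 2.3 Warm-up

Suppose that $y\sim\mathcal N(\beta,1)$ is reported only if $y>0$. Fix a large number $R$. After selection, draw $\xi$ independently from the density

$$
f(x)\propto x^{-1}\phi(x-R)\,1\{x\ge1\}, \tag{2}
$$

and condition on $A=y/\xi$.

The factor $x^{-1}$ cancels the Jacobian of this change of variables. Given $A=a$, the density of $y$ is therefore proportional to

$$
\phi(y-\beta)\,\phi(y/a-R)\,1\{y\ge a\}.
$$

Without the indicator this is a Gaussian density. Its negative score, $y-\beta+(y/a-R)/a$, is then exactly $\mathcal N(0,1+a^{-2})$. This suggests the pair

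$$
\hat b=y+\frac{\xi(\xi-R)}{y},\qquad\hat\Sigma=1+\frac{\xi^2}{y^2}.
$$

The indicator can be dropped because $y/A=\xi$ is rarely close to $1$, whatever the value of $\beta$. By Gaussian isoperimetry, a truncation whose boundary is rarely approached removes little mass. This argument works in any dimension.

### 2.4 Connections with other work

Randomized selection and data carving go back to Tian and Taylor (2018) and Fithian et al. (2014). Neufeld et al. (2026) give a recent review. Kivaranovic and Leeb (2024) proved that carved intervals for one parameter are shorter than split intervals. Ota (2026) describes how the polyhedral truncation interval shrinks in proportional dimensions, and a similar shrinkage drives our Proposition 3.2(ii).

The conditional law can also be handled by sampling (Liu, 2023; He and Liu, 2026) or by learned transport maps (Liu and Panigrahi, 2025). Meir and Drton (2017) proposed intervals around the conditional MLE for the ordinary LASSO, without a coverage guarantee. Score thinning (Perry et al., 2026) gives asymptotically Gaussian inference, but adds its noise before selection. We know of no earlier jointly Gaussian pivot with a uniform finite-sample guarantee after an unrandomized selection.

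Several ingredients have precedents elsewhere.

- Auxiliary variables that make a likelihood Gaussian are standard in Bayesian computation (Polson et al., 2013).
- Scaling each constraint by its slack gives the Dikin ellipsoid, used for sampling by Kannan and Narayanan (2012).
- Lou et al. (2024) construct total variation reductions from certain location families to Gaussian ones.
- Lowering a noise level until a stopping rule is met, as in Theorem 4.2(a), appears in differential privacy (Ligett et al., 2017).

## 3 Gaussian selective inference with the LASSO

### 3.1 Conditioning event

Fix $\delta\in(0,1)$ and let

$$
R=2+\sqrt{2\log(k/\delta)} .
$$

After solving the LASSO, draw $\xi_1,\dots,\xi_k$ independently from (2). Set

$$
A_j=O_j/\xi_j,\qquad D=\operatorname{diag}(A_1^2,\dots,A_k^2).
$$

**Proposition 3.1.** *Given $\mathcal H$ and $A$, the law of $(\hat\beta,O)$ is its law before selection, reweighted in proportion to*

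$$
\phi(RA;O,D)\,1\{O_j/A_j\ge1\text{ for all }j\}.
$$

Apart from the indicator, conditioning on $(\mathcal H,A)$ has the same effect as observing $O$ with Gaussian noise of covariance $D$.

### 3.2 Pivot

Define

$$
\hat b=\hat\beta+\Sigma(D+\tau^2\Sigma)^{-1}(\hat\beta-h-RA),\qquad
\hat\Sigma=\Sigma+\Sigma(D+\tau^2\Sigma)^{-1}\Sigma . \tag{3}
$$

These are the formulas (1), with the barrier replaced by $\frac12\sum_j(o_j/A_j-R)^2$. They also make sense at $\tau=0$.

**Theorem 3.1.** *For every design, every $\lambda>0$, every $\tau\ge0$ and every selected $(\mathcal E,\mathcal S)$, the pair (3) is $\delta$-Gaussian.*

**Corollary 1.** *Consider a procedure that takes a vector $b$ and a covariance matrix $V$, and whose loss lies in $[0,1]$. Suppose that its risk is at most $\alpha$ whenever $b\sim\mathcal N(\beta,V)$. Applied to $(\hat b,\hat\Sigma)$, it has risk at most $\alpha+\delta$ conditional on selection, for every $\mu$.*

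For example, the ellipsoid

$$
\{b:(\hat b-b)^\top\hat\Sigma^{-1}(\hat b-b)\le\chi^2_{k,1-\alpha}\}
$$

has conditional coverage at least $1-\alpha-\delta$. So do simultaneous intervals based on the largest $z$-statistic, and Fieller sets for ratios of coefficients. The procedures of Fithian and Lei (2022) that control the false discovery rate under a known Gaussian covariance now control it at level $\alpha+\delta$ within the selected model. Running any of these at level $\alpha-\delta$ gives a finite-sample guarantee at level $\alpha$.

### 3.3 Comparison with data splitting and the bivariate pivot

**Proposition 3.2.** *Let $\tau>0$.*

*(i) We always have $\hat\Sigma\prec(1+\tau^{-2})\Sigma$. Moreover,*

$$
\frac{\hat\Sigma_{jj}}{\Sigma_{jj}}\le1+\frac{\xi_j^2\,\Sigma_{jj}}{O_j^2}+\frac{\Sigma_{jj}(\Sigma^{-1})_{jj}-1}{\tau^2}.
$$

*(ii) Let $k\to\infty$, $\delta=1/k$, $\tau\le1$ and $\tau k^{1/4}\to\infty$, and fix a confidence level. There are designs with $\|\Sigma-I_k\|\to0$, and means, for which the following limits hold in probability. The Wald interval for $\beta_1$ from (3), divided in length by the unadjusted interval, tends to $1$. The interval from the bivariate pivot, divided in length by the data splitting interval, also tends to $1$.*

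In this example the bivariate pivot loses its whole advantage over splitting, while (3) pays nothing to first order. For $\tau=k^{-1/5}$, the ratio of their lengths is asymptotic to $k^{1/5}$.

### 3.4 Choice of conditioning

The variable $A$ does not depend on the contrast of interest. Our next result bounds what this costs relative to a method designed for a single contrast.

Call an interval $\mathcal I$ *exact* for $c^\top\beta$ if $\mathbb P_\mu(c^\top\beta\in\mathcal I)=1-\alpha$ for all $\mu\in\mathbb R^n$. It may use $y$, $\tilde w$ and further randomness, and may be arbitrarily hard to compute. This class includes the polyhedral, bivariate, splitting and optimal unbiased intervals.

Let $\kappa$ be the condition number of $X_{\mathcal E}^\top X_{\mathcal E}$ after the columns are scaled to unit length.

**Theorem 3.2.** *Let $\tau\ge0$ and $c\ne0$, and let $\mathcal I$ be exact for $c^\top\beta$, with length $|\mathcal I|$. For every $\mu$ and every $t>0$,*

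$$
\mathbb P_\mu\Big(\sqrt{c^\top\hat\Sigma c}>t\,\kappa^{3/2}R\,|\mathcal I|\Big)\le\alpha+Ct^{-2/7}.
$$

The term $\alpha$ is needed because an exact interval may be empty with probability $\alpha$. Apart from $\kappa$, the dimension enters only through $R$. The next result shows that this dependence is unavoidable for every Gaussian pivot.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $X=I_k$, $\sigma=1$ and $\tau=0$, and suppose that all features are selected with positive signs. For every $\delta\le0.01$ and every $\delta$-Gaussian pair, there is a $\beta\in\{\lambda-1,\lambda\}^k$ such that*

$$
\frac1k\sum_{j=1}^k\mathbb P_\beta\big(\hat\Sigma_{jj}>c_0\log(k/\delta)\big)\ge\frac12 .
$$

In this model, the length of each polyhedral interval has one of two fixed laws, which depend on neither $k$ nor $\delta$. The factor $R$ in Theorem 3.2 is therefore of optimal order. Letting $\delta\to0$ also shows that no $0$-Gaussian pair exists in this model.

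## 4 More examples

### 4.1 General setup

Let $Y\in\mathbb R^d$ be a statistic, and let $O$ be a possibly empty vector of optimization variables. Suppose that their density given selection is proportional to

$$
\phi(y;\beta,\Sigma)\,e^{-q(y,o)}\prod_{i=1}^m1\{s_i(y,o)>0\}. \tag{4}
$$

Here the $s_i$ are known affine functions, and $q$ is a known convex quadratic that is strictly convex in $o$.

With no optimization variables and $q=0$, this covers every polyhedral selection rule. It also covers the general setup of Panigrahi, Fry and Taylor (2024). There the KKT conditions express the randomization $w\sim\mathcal N(0,\Omega)$ as an affine function of $(Y,O)$, and $q=\frac12w^\top\Omega^{-1}w$. Their examples include the LASSO with general $\Omega$, marginal screening and SLOPE.

Let $R=2+\sqrt{2\log(m/\delta)}$. Draw $\xi_1,\dots,\xi_m$ independently from (2), and put

$$
A_i=\frac{s_i(Y,O)}{\xi_i},\qquad
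F(y)=\min_o\Big\{q(y,o)+\frac12\sum_{i=1}^m\Big(\frac{s_i(y,o)}{A_i}-R\Big)^2\Big\}.
$$

The function $F$ is quadratic, so computing it requires only linear algebra.

**Theorem 4.1.** *Under (4), the pair $\hat b=Y+\Sigma\nabla F(Y)$, $\hat\Sigma=\Sigma+\Sigma(\nabla^2F)\Sigma$ is $\delta$-Gaussian.*

### 4.2 The best covariance for a general polyhedron

The closed form charges for every constraint, which is wasteful when many constraints overlap. Suppose that $\Sigma=I_d$ and we select $Y_1$ because it is the largest coordinate. Then

$$
\hat\Sigma_{11}=1+\sum_{j\ge2}\frac{\xi_j^2}{(Y_1-Y_j)^2},
$$

which grows with the number of competitors. We now identify what can be achieved in general.

After whitening, let $Y\sim\mathcal N(\beta,I_d)$ be conditioned on $K=\{y:s_i(y)>0\text{ for all }i\le m\}$. Scale each $s_i$ so that its gradient $a_i$ is a unit vector. Define

$$
\mathcal B(y)=\{B\succ0:\ a_i^\top B^{-1}a_i\le s_i(y)^2\text{ for all }i\}.
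$$

These are the matrices whose ellipsoid $\{y+z:z^\top Bz<1\}$ lies in $K$.

Let $\Psi$ be a nonnegative, monotone, subadditive and positively homogeneous function on positive semidefinite matrices, with $\Psi(I_d)>0$. Examples are the trace and the largest variance among a list of contrasts. Put

$$
\Psi^*(y)=\inf_{B\in\mathcal B(y)}\Psi(B).
$$

**Theorem 4.2.** *Let $\delta\le1/4$.*

*(a) There is a $\delta$-Gaussian pair such that, for every $\beta$, with probability at least $1-\delta$,*

$$
\Psi(\hat\Sigma)\le3\Psi(I_d)+512\,\bar r\log(4m\bar r^2/\delta)\,\Psi^*(Y),
\qquad
\bar r=2+\log_+\frac{4\sqrt{2\log(4m/\delta)}}{\min_is_i(Y)} .
$$

*(b) For every $\delta$-Gaussian pair and every $\beta$, with probability at least $1-Cm\delta\log(1/\delta)$,*

$$
32\log(1/\delta)\,\hat\Sigma\in\mathcal B(Y),\qquad\text{and hence}\qquad
\Psi(\hat\Sigma)\ge\frac{\Psi^*(Y)}{32\log(1/\delta)} .
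$$

When $m\delta\log(1/\delta)$ is small, the bounds agree at the observed data, up to logarithmic factors and the cost $\Psi(I_d)$ of unadjusted inference. In the example above, take $\Psi(B)=B_{11}$. An inscribed ball gives $\Psi^*(Y)\le2/(Y_1-\max_{j\ge2}Y_j)^2$, so only the runner-up matters.

### 4.3 Selection rules that are not polyhedral

A Gaussian pair exists after almost any selection, at a higher cost in $\delta$.

**Proposition 4.1.** *Let $Y\sim\mathcal N(\beta,I_d)$ be conditioned on $\{\varrho(Y)>0\}$, where $\varrho$ is a known $1$-Lipschitz function. There is a $\delta$-Gaussian pair for which $\hat\Sigma$ is a multiple of the identity and*

$$
\hat\Sigma\preceq\Big(1+\frac{30}{\delta^2\varrho(Y)^2}\Big)I_d .
$$

This applies to every nontrivial selection region whose boundary has measure zero, by taking $\varrho$ to be the distance to its complement.

## 5 Discussion

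Randomizing before selection protects the precision of later inference. Our results show that it is not needed to make that inference Gaussian. Noise drawn afterwards is enough, and its cost is set by the position of the data within the selection region.

The results assume Gaussian errors with known variance. For the LASSO they condition on the signs, and so do the competitors in Theorem 3.2. The reported inference depends on the auxiliary draw. The constants are not optimized: $R$ is about $6$ for $k=20$ and $\delta=0.005$. For a single borderline coefficient, an exact univariate interval can therefore be considerably shorter.

One question remains open. We do not know whether some Gaussian pair satisfies Theorem 3.2 for every design, with $\kappa^{3/2}$ replaced by a power of $\log(k/\delta)$.

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

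Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

He, J. and Liu, S. (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.

Kannan, R. and Narayanan, H. (2012). Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.* 37.

Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. *Electron. J. Stat.* 18.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

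Ligett, K., Neel, S., Roth, A., Waggoner, B. and Wu, Z. S. (2017). Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. *NeurIPS*.

Liu, S. (2023). An exact sampler for inference after polyhedral model selection. arXiv:2308.10346.

Liu, S. and Panigrahi, S. (2025). Flexible selective inference with flow-based transport maps. Preprint.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Meir, A. and Drton, M. (2017). Tractable post-selection maximum likelihood inference for the lasso. arXiv:1705.09417.

Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Ota, H. (2026). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

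Panigrahi, S., Fry, K. and Taylor, J. (2024). Exact selective inference with randomization. *Biometrika* 111. arXiv:2212.12940.

Panigrahi, S. and Taylor, J. (2023). Approximate selective inference via maximum likelihood. *J. Amer. Statist. Assoc.* 118.

Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

## Appendix: Proofs of technical results

We use three published facts.

**(F1) Gaussian isoperimetry** (Borell, 1975). If a Borel set has standard Gaussian measure $p$, its open $r$-neighborhood has measure at least $\Phi(\Phi^{-1}(p)+r)$.

**(F2) Prékopa–Leindler** (see Brascamp and Lieb, 1976). If nonnegative measurable functions satisfy $g_0(z)\ge\sqrt{g_1(z+u)g_2(z-u)}$ for all $z,u$, then $\int g_0\ge\sqrt{\int g_1\int g_2}$. In particular, marginals of log-concave functions are log-concave.

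**(F3) Log-concave densities on the line.** Let $T$ have a log-concave density and standard deviation $\omega$. The density is at most $1/\omega$, and $\mathbb P(|T-\mathbb ET|>t\omega)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5). If the density is $\phi(\cdot-\theta)$ times a log-concave function, then $\omega\le1$ (Brascamp and Lieb, 1976).

### A.1 Removing the truncation

**Lemma A.1.** *Suppose that, given an auxiliary variable $A$, a vector $V$ has the law $\gamma_A$ conditioned on a Borel set $K_A$. Here $\gamma_A$ is Gaussian with precision matrix $\Lambda_A\succ0$. For $r>0$, let*

$$
\varepsilon(r)=\mathbb P\big(\{V+z:z^\top\Lambda_Az<r^2\}\not\subset K_A\big).
$$

*If $V'\mid A\sim\gamma_A$, then the laws of $(A,V)$ and $(A,V')$ are within total variation $\varepsilon(r)/(1-e^{-r})$.*

*Proof.* Fix $A$ and let $p=\gamma_A(K_A)$. Let $p'$ be the $\gamma_A$-measure of the set of points whose ellipsoid lies in $K_A$. The conditional total variation distance is $1-p$. The conditional probability of the event defining $\varepsilon(r)$ is $1-p'/p$. It suffices to prove

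$$
(1-e^{-r})(1-p)\le1-p'/p
$$

and average over $A$. This is clear if $p=1$ or $p'=0$.

Otherwise, (F1) gives $\Phi^{-1}(p)\ge\Phi^{-1}(p')+r$. The derivative of $\log(\Phi/\bar\Phi)$ is $\phi/(\Phi\bar\Phi)$, which is at least $1$. Indeed, $\phi(x)>1/4$ for $|x|\le0.9$, and $\bar\Phi(|x|)\le\phi(x)$ for $|x|\ge0.9$. Hence $p'(1-p)\le e^{-r}p(1-p')$, and

$$
p-p'=p(1-p')-p'(1-p)\ge(1-e^{-r})\,p(1-p).\qquad\square
$$

**Proof of Theorem 4.1.** Let $Z_R$ be the normalizing constant in (2). Since $R\ge2$, Jensen's inequality on $[R-1,R+1]$ gives $Z_R\ge(2\Phi(1)-1)/R\ge1/(2R)$. Therefore

$$
f(1)\le2R\,\phi(R-1),\qquad\mathbb E\xi_i^2\le2R(R+1)\le3R^2. \tag{5}
$$

Given $(Y,O)=(y,o)$, the $A_i$ are independent. Writing $s_i=s_i(y,o)$, the density of $A_i$ at $a>0$ is

$$
\frac{s_i}{a^2}\,f\Big(\frac{s_i}a\Big)=\frac1{Z_R\,a}\,\phi\Big(\frac{s_i}a-R\Big)1\{s_i\ge a\}. \tag{6}
$$

So, given $A$, the vector $(Y,O)$ has the Gaussian law

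$$
\gamma_A\propto\phi(y;\beta,\Sigma)\,e^{-q(y,o)}\prod_i\phi\big(s_i(y,o)/A_i-R\big),
$$

conditioned on $K_A=\{s_i/A_i\ge1\text{ for all }i\}$.

The precision matrix satisfies $\Lambda_A\succeq A_i^{-2}\nabla s_i\nabla s_i^\top$ for each $i$. A displacement $z$ with $z^\top\Lambda_Az<r^2$ thus changes each $s_i/A_i$ by less than $r$. At the observed point, $s_i/A_i=\xi_i$. It follows that $\varepsilon(r)\le m\,\mathbb P(\xi_1<1+r)$.

Let $r\downarrow0$ in Lemma A.1. Removing the truncation then costs at most $mf(1)$ in total variation. With $x=\sqrt{2\log(m/\delta)}$, the first bound in (5) gives

$$
mf(1)\le2m(x+2)\phi(x+1)=\frac{2(x+2)e^{-x}}{\sqrt{2\pi e}}\,\delta\le\frac{4\delta}{\sqrt{2\pi e}}<\delta .
$$

Under $\gamma_A$, the density of $Y$ is proportional to $e^{-Q}$, where

$$
Q(y)=\tfrac12(y-\beta)^\top\Sigma^{-1}(y-\beta)+F(y).
$$

Since $Q$ is quadratic, $\nabla Q(Y)\sim\mathcal N(0,\nabla^2Q)$. Hence $\hat b-\beta=\Sigma\nabla Q(Y)$ is exactly $\mathcal N(0,\hat\Sigma)$ under $\gamma_A$. The matrix $\hat\Sigma$ is a function of $A$, so the untruncated law yields the ideal experiment. $\square$

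**Proof of Proposition 3.1, Theorem 3.1 and Corollary 1.** The proposition is (6) with $s_j=\mathcal S_jO_j$, after absorbing the signs into $A$.

For $\tau>0$, apply Theorem 4.1 to $(\hat\beta,O)$ with

$$
q(x,o)=\tfrac1{2\tau^2}(o-x+h)^\top\Sigma^{-1}(o-x+h).
$$

For $\tau=0$, apply it to $\hat\beta$ with $q=0$ and $s_j(x)=\mathcal S_j(x_j-h_j)$. In both cases

$$
F(x)=\tfrac12(x-h-RA)^\top(D+\tau^2\Sigma)^{-1}(x-h-RA),
$$

which gives (3).

For the corollary, condition on $\hat\Sigma$ in the ideal experiment to see that the risk there is at most $\alpha$. Passing to the actual experiment adds at most $\delta$. $\square$

### A.2 Proof of Proposition 3.2

(i) The first claim follows from $D\succ0$. For the second, use

$$
v^\top(D+\tau^2\Sigma)^{-1}v=\min_z\big\{z^\top D^{-1}z+\tau^{-2}(v-z)^\top\Sigma^{-1}(v-z)\big\}
$$

with $v=\Sigma e_j$ and the trial value $z=\Sigma_{jj}e_j$.

(ii) Put $\rho_j=(-1)^jk^{-3/4}$ for $2\le j\le k$. Let $\Sigma$ be the covariance of $(\zeta_1,\zeta_2+\rho_2\zeta_1,\dots,\zeta_k+\rho_k\zeta_1)$, where $\zeta$ is standard Gaussian. Then

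$$
\|\Sigma-I_k\|\to0,\qquad\Sigma_{11}=1,\qquad(\Sigma^{-1})_{11}\le1+k^{-1/2}.
$$

Take $\sigma=1$ and $X=\Sigma^{-1/2}$. Let all features be selected with positive signs, and set $\beta=h+ke_1$.

Before selection, $O_1\sim\mathcal N(k,1+\tau^2)$. Given $O_1$, the other $O_j$ are independent $\mathcal N(\rho_j(O_1-k),1+\tau^2)$. Thus $\mathcal H$ has unconditional probability at least $e^{-Ck}$, while $\{|O_1-k|>k^{3/4}\}$ has unconditional probability at most $2e^{-k^{3/2}/4}$. Given $\mathcal H$, we therefore have $|O_1-k|\le k^{3/4}$ with probability tending to one. Part (i) and (5) now give $\hat\Sigma_{11}\to1$ in probability.

On the same event, given $O_1$, the other $O_j$ are independent positive variables whose densities on $(0,1)$ are bounded below by an absolute constant. The bivariate pivot fixes each $O_j-\rho_jO_1$. It therefore confines $O_1$ to a window of width

$$
W\le k^{3/4}\Big(\min_{j\text{ even}}O_j+\min_{j\ge3\text{ odd}}O_j\Big)=O_{\mathbb P}(k^{-1/4}).
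$$

That pivot is the conditional distribution function of $\hat\beta_1$. At any candidate value $b$ of $\beta_1$, it is an average, over $o$ in the window, of

$$
\Phi\Big(\frac{\hat\beta_1+(\hat\beta_1-h_1-o)/\tau^2-b}{\sqrt{1+\tau^{-2}}}\Big).
$$

The splitting pivot is this expression at $o=O_1$. The corresponding confidence limits differ by at most $W/\tau^2=o_{\mathbb P}(1/\tau)$, while the splitting interval has length of order $1/\tau$. $\square$

### A.3 Proof of Theorem 3.2

**Lemma A.2.** *Let $Z$ have density proportional to $\phi((z-\nu)/\varsigma)g(z)$, where $\varsigma\ge1$, $0\le g\le1$, and $g\ge1/2$ on $(0,\infty)$. For every $a>0$,*

$$
\mathbb E\min(1,a^2/Z_+^2)\le16\{\mathbb P(Z<a)+a^2\}.
$$

*Proof.* By rescaling, we may take $\varsigma=1$. Let $V$ be $\mathcal N(\nu,1)$ conditioned to be positive, with density $p$. Put $b=1/\max(1,\nu)$.

For $0<x'\le a\le x\le b$ we have $p(x)\le e\,p(x')$, and so $p(x)\le e\,\mathbb P(V<a)/a$. Hence

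$$
\mathbb E[a^2/V^2;\,a\le V\le b]\le e\,\mathbb P(V<a).
$$

Next, $\mathbb E[V^{-2};V\ge b]\le8$. This is clear for $\nu\le1$. For $\nu>1$, the expectation is at most $\nu^2\mathbb P(V<\nu/2)+4/\nu^2$, and $\mathbb P(V<\nu/2)\le2\bar\Phi(\nu/2)\le4/\nu^2$. Together these give

$$
\mathbb E\min(1,a^2/V^2)\le4\,\mathbb P(V<a)+8a^2 .
$$

The density of $Z$ given $Z>0$ lies between $p/2$ and $2p$. The event $\{Z\le0\}$ contributes only its own probability. The claim follows. $\square$

The proof of the theorem uses a random length $\ell_*$, which measures how far the data can move along the contrast before the constraints matter. We bound our standard error in terms of $1/\ell_*$, and then show that an exact interval is rarely much shorter than $1/\ell_*$.

**Step 0: normalization.** Scale $c$ so that $c^\top\Sigma c=1$. Let $B$ be the diagonal matrix with entries $B_{jj}=b_0\mathcal S_j\|X_j\|_2$, where $j$ runs over the selected columns. Choose $b_0>0$ so that $\Theta=B\Sigma B$ satisfies $2I\preceq\Theta\preceq2\kappa I$. Put

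$$
M=B(\hat\beta-h),\qquad O'=BO,\qquad v=B\Sigma c .
$$

Then $v^\top\Theta^{-1}v=1$, so $\|v\|_2^2\le2\kappa$. Since $\xi_j\ge1$,

$$
c^\top\hat\Sigma c=1+v^\top(BDB+\tau^2\Theta)^{-1}v\le1+\sum_j\frac{\xi_j^2v_j^2}{O_j'^2+\tau^2}. \tag{7}
$$

On an enlarged probability space, introduce an intermediate vector $Z$ such that, before selection,

$$
Z\mid y\sim\mathcal N(M,\tau^2(\Theta-I)),\qquad O'\mid y,Z\sim\mathcal N(Z,\tau^2I).
$$

Selection reweights the law of $(M,Z)$ by $\prod_jg(Z_j)$. Here $g(z)=\Phi(z/\tau)$ for $\tau>0$, and $g(z)=1\{z>0\}$ for $\tau=0$.

Given $Z$ and selection, $O'_j$ is $\mathcal N(Z_j,\tau^2)$ conditioned to be positive. We claim that

$$
\mathbb E\Big[\frac1{O_j'^2+\tau^2}\,\Big|\,Z\Big]\le\frac{16}{(Z_j)_+^2+\tau^2}. \tag{8}
$$

This is clear if $\tau=0$ or $Z_j\le\tau$. If $Z_j>\tau>0$, then $\mathbb P(O'_j<Z_j/2\mid Z)\le4\tau^2/Z_j^2$. The left side is then at most $8/Z_j^2$, which proves (8).

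For $\ell>0$, define

$$
a_j(\ell)=\max(\tau,\ell|v_j|),\qquad
n_j(\ell)=\frac{\ell^2v_j^2}{a_j(\ell)^2}\,1\{Z_j<a_j(\ell)\},\qquad
N(\ell)=\sum_jn_j(\ell),
$$

with $n_j=0$ when $v_j=0$. Each $n_j$ takes values in $[0,1]$, is nondecreasing and left-continuous, and tends to $0$ as $\ell\downarrow0$. We may therefore define

$$
\ell_*=\max\{\ell\in(0,1]:N(\ell)\le1/2\}.
$$

**Step 1: our standard error.** We show that

$$
\mathbb E\big[\ell_*^2\,c^\top\hat\Sigma c\big]\le C\kappa R^2. \tag{9}
$$

Define $\ell_j$ in the same way as $\ell_*$, but with $n_j$ omitted from $N$. Then $\ell_*\le\ell_j\le1$, and $\ell_j$ does not depend on $Z_j$. Also

$$
\sum_jn_j(\ell_j)\le N\big(\max_j\ell_j\big)\le\tfrac32 .
$$

For $v_j\ne0$ we have

$$
\frac{\ell_*^2v_j^2}{(Z_j)_+^2+\tau^2}
\le\min\Big(1,\frac{\ell_j^2v_j^2}{\max(\tau,(Z_j)_+)^2}\Big)
=\frac{\ell_j^2v_j^2}{a_j(\ell_j)^2}\min\Big(1,\frac{a_j(\ell_j)^2}{(Z_j)_+^2}\Big). \tag{10}
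$$

To see that the left side is at most $1$, note that either $\ell_*|v_j|\le\tau$, or else $n_j(\ell_*)\le1/2$ forces $Z_j\ge\ell_*|v_j|$.

Before selection, $Z$ is Gaussian with covariance at least $I$. After selection, the law of $Z_j$ given the other coordinates therefore satisfies the assumptions of Lemma A.2. The expectation of the right side of (10) is thus at most $16\{\mathbb En_j(\ell_j)+v_j^2\}$. The sum over $j$ is at most $16(3/2+2\kappa)$. Combining this with (5), (7), (8) and the independence of $\xi$ proves (9).

**Step 2: $\ell_*$ is rarely small.** Put $T=c^\top\hat\beta$ and $\theta=c^\top\beta$. Then $M=M_0+vT$, where $M_0$ is a function of $\hat\Gamma$. Let $\pi(M)$ be the probability, before selection, that $O'>0$ given $M$. The density of $T$ given $\hat\Gamma$ and selection is

$$
p(x)\propto\phi(x-\theta)\,\pi(M_0+vx).
$$

By (F2) and (F3), it is log-concave and has standard deviation $\omega=\omega(\hat\Gamma)\le1$.

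We claim that, for an absolute constant $c_1\in(0,1]$ and every $\ell>0$,

$$
\sqrt{\pi(M+4\ell v)\,\pi(M-4\ell v)}\le\pi(M)\,\mathbb E\big[e^{-c_1N(\ell)/\kappa}\mid M\big]. \tag{11}
$$

For $\tau=0$, the function $\pi$ is the indicator of the positive orthant. The left side then vanishes unless $\pi(M)=1$ and $N(\ell)=0$, so (11) holds.

For $\tau>0$, write $\pi(M)=\int G_M(z)\,dz$, where

$$
G_M(z)=\phi(z;M,\tau^2(\Theta-I))\prod_jg(z_j).
$$

Let $\psi=-\log g$, which is convex. For all $z,u\in\mathbb R^k$,

$$
\sqrt{G_{M+4\ell v}(z+u)\,G_{M-4\ell v}(z-u)}\le G_M(z)\,e^{-\sum_jE_j},
$$

where

$$
E_j=\frac{(u_j-4\ell v_j)^2}{4\kappa\tau^2}+\frac12\int\big(|u_j|-|x-z_j|\big)_+\,\psi''(x)\,dx\ \ge0 .
$$

The function $(-\log\Phi)''$ is continuous and positive, and tends to $1$ at $-\infty$. Hence $\psi''\ge c_2/\tau^2$ on $(-\infty,\tau]$, for an absolute constant $c_2>0$.

Suppose that $z_j<a_j(\ell)$. There are two cases.

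- If $|u_j|<2\ell|v_j|$, the first term of $E_j$ is at least $\ell^2v_j^2/(\kappa\tau^2)$.
- Otherwise, restrict the integral to $[z_j-2\ell|v_j|,\,z_j-\ell|v_j|]$, which lies in $(-\infty,\tau]$. The second term is then at least $c_2\ell^2v_j^2/(4\tau^2)$.

Thus $E_j\ge c_1n_j(\ell)/\kappa$ for every $z$ and $u$, where $c_1=\min(1,c_2/4)$ and $n_j$ is evaluated at $z$. Now (F2) gives (11).

Since $\phi$ is log-concave, (11) implies

$$
\mathbb E\big[e^{-c_1N(\ell)/\kappa}\mid\hat\Gamma\big]
\ge\int\sqrt{p(x+4\ell)p(x-4\ell)}\,dx
\ge1-8\ell\sup p\ \ge\ 1-\frac{8\ell}\omega .
$$

The middle inequality bounds the geometric mean below by the minimum and uses the unimodality of $p$. Markov's inequality, applied to $1-e^{-c_1N(\ell)/\kappa}$, gives

$$
\mathbb P\big(N(\ell)>1/2\mid\hat\Gamma\big)\le C\kappa\ell/\omega .
$$

For $0<\epsilon\le1/8$, take $\ell=\epsilon\omega/\kappa\le1$. We obtain

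$$
\mathbb P(\ell_*<\epsilon\omega/\kappa)\le C\epsilon. \tag{12}
$$

**Step 3: exact intervals are rarely short.** Fix $\theta'$. As $\mu$ ranges over $\{c^\top\beta=\theta'\}$, the statistic $\hat\Gamma$ is sufficient, and its laws form a full exponential family. By completeness,

$$
\mathbb P_{\theta'}(\theta'\notin\mathcal I\mid\hat\Gamma)=\alpha\quad\text{almost surely}.
$$

The laws of $\hat\Gamma$ under different means are mutually absolutely continuous. So this identity holds simultaneously for all $\theta'\in\theta+\mathbb Q$, outside one null set.

Given $\hat\Gamma$, changing $\theta$ to $\theta+x$ tilts the law of all the variables by $e^{xT}$. For $|x|\omega\le1/2$, (F3) shows that this changes the law in total variation by at most

$$
\mathbb E\big[\,|e^{x(T-\mathbb E[T\mid\hat\Gamma])}-1|\ \big|\ \hat\Gamma\big]\le C|x|\omega .
$$

Let $\Delta$ be the power of $2$ in $[\epsilon^2/\omega,2\epsilon^2/\omega)$, and let $J=\lceil1/\epsilon\rceil$. Then $J\Delta\omega\le4\epsilon\le1/2$. Under $\theta$, each of the points $\theta+\Delta,\dots,\theta+J\Delta$ is therefore missed with conditional probability at most $\alpha+C\epsilon$. An interval shorter than $\Delta$ misses at least $J-1$ of them. Averaging over the points gives

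$$
\mathbb P(|\mathcal I|<\epsilon^2/\omega)\le\alpha+C\epsilon. \tag{13}
$$

**Conclusion.** By (9), (12) and (13), outside an event of probability $\alpha+C\epsilon$,

$$
\sqrt{c^\top\hat\Sigma c}\le\frac{R\sqrt{\kappa/\epsilon}}{\ell_*}\le\frac{\kappa^{3/2}R}{\epsilon^{3/2}\,\omega}\le\epsilon^{-7/2}\kappa^{3/2}R\,|\mathcal I| .
$$

Take $\epsilon=t^{-2/7}$. If this exceeds $1/8$, the theorem is trivial for $C\ge8$. $\square$

### A.4 Proof of Theorem 3.3

Write $\theta_j=\lambda-\beta_j\in\{0,1\}$ and $\hat\theta_j=\lambda-\hat b_j$. The data are equivalent to independent variables $O_j\sim\mathcal N(-\theta_j,1)$, conditioned to be positive. The likelihood ratio of $\theta_j=1$ to $\theta_j=0$ is

$$
L(o)=\frac{e^{-o-1/2}}{2\bar\Phi(1)}\in[e^{-o},2]. \tag{14}
$$

We use the bound $\bar\Phi(z+x)\le e^{-zx}\bar\Phi(z)$ for $z,x\ge0$.

**Step 1: dependence on $\delta$.** Define $z$ by $\bar\Phi(z)=10\delta$, and let $s=z/3$. Fix $j$. On the event $\mathcal F=\{\hat\Sigma_{jj}\le s^2\}$, add independent Gaussian noise of variance $s^2-\hat\Sigma_{jj}$ to $\hat\theta_j$. Let $\mathcal G$ be the event that $\mathcal F$ occurs and the result exceeds $1+sz$.

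Let $\mathbb P_1$ refer to $\theta=(1,\dots,1)$, and let $\mathbb P_0$ refer to the same vector with $\theta_j=0$. By (14) and the definition of a $\delta$-Gaussian pair,

$$
10\delta\,\mathbb P_1(\mathcal F)-\delta\le\mathbb P_1(\mathcal G)\le2\,\mathbb P_0(\mathcal G)\le2(10e^{-3}\delta+\delta).
$$

Hence $\mathbb P_1(\mathcal F)\le0.4$ for every $j$. Since $s^2\ge\log(1/\delta)/C$, the conclusion holds with $\log(1/\delta)$ in place of $\log(k/\delta)$.

**Step 2: dependence on $k$.** Let $k$ exceed a large absolute constant. Put $\rho=\sqrt{2\log k}$ and $s=c_3\rho$, with $c_3>0$ chosen below. Suppose, for a contradiction, that $\mathcal J=\{j:\hat\Sigma_{jj}\le s^2\}$ has expected size at least $k/2$ under every $\theta$.

Give the $\theta_j$ independent Bernoulli$(0.01)$ priors. Given $O$ and the auxiliary randomness, they remain independent. By (14), each posterior success probability is at most $0.02$, and is at least $0.001$ when $O_j\le2$.

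Any index $\hat\jmath$ chosen from $(\hat\theta,\hat\Sigma)$ and independent noise thus has $\mathbb P(\theta_{\hat\jmath}=1)\le0.02$. In the ideal experiment this probability is at most $0.02+\delta\le0.03$. We construct a rule that exceeds this bound.

In the ideal experiment, $\hat\theta=\theta+\varepsilon$. Given $\hat\Sigma$, the vector $\varepsilon$ is $\mathcal N(0,\hat\Sigma)$ and independent of $(\theta,O)$. Let

$$
\mathcal J'=\{j\in\mathcal J:\mathbb P(O_j>2\mid\hat\Sigma)\le1/2\}.
$$

Since $\mathbb P(O_j>2)<0.05$, Markov's inequality gives $\mathbb E|\mathcal J'|\ge0.4k$. Hence $\mathbb P(|\mathcal J'|\ge k/5)\ge1/4$. Condition on a value of $\hat\Sigma$ with $|\mathcal J'|\ge k/5$.

Draw independent standard normals $\zeta'_j$, and put $W_j=\varepsilon_j+4s\zeta'_j$. Let $\hat\jmath$ maximize the observable quantity $\theta_j+W_j$ over $\mathcal J'$. With $H=10^4$, let $\mathcal T$ index the $H$ largest $W_j$ in $\mathcal J'$, and let $w$ be the next largest value.

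*The set $\mathcal T$ often contains a success.* It is independent of $(\theta,O)$, so the expected number of its members with $O_j\le2$ is at least $H/2$. This number is therefore at least $H/4$ with probability at least $1/3$. Consequently, some $j\in\mathcal T$ has $\theta_j=1$ with probability at least

$$
\tfrac13\big(1-0.999^{2500}\big)>0.3 .
$$

*The values $W_j$, $j\in\mathcal T$, are close together.* With probability tending to one as $k\to\infty$, uniformly in $\hat\Sigma$, we have $\max_{\mathcal J'}|\varepsilon_j|\le1.1s\rho$, and at least $H+1$ of the $\zeta'_j$ with $j\in\mathcal J'$ exceed $0.9\rho$. These two events imply

$$
w-\max_{\mathcal J'}\varepsilon_j\ge1.4s\rho. \tag{15}
$$

Given $(\varepsilon,\mathcal T,w)$, the $W_j$ with $j\in\mathcal T$ are independent $\mathcal N(\varepsilon_j,16s^2)$ variables conditioned to exceed $w$. On (15), the probability that any of them reaches $w+1$ is at most $He^{-1.4/(16c_3)}$. For $c_3$ small and $k$ large, all the $W_j$ with $j\in\mathcal J'$ are thus below $w+1$ with probability at least $0.99$.

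When both conclusions hold, $\theta_{\hat\jmath}=1$. So $\mathbb P(\theta_{\hat\jmath}=1)\ge0.29/4>0.03$, a contradiction. The conclusion of the theorem therefore holds with $\log k$ in place of $\log(k/\delta)$, for all large $k$.

Finally, $\log(k/\delta)\le2\max\{\log k,\log(1/\delta)\}$, and Step 1 alone suffices when $k$ is bounded. $\square$

### A.5 Proof of Theorem 4.2

**(a) Construction.** Let $R_r=\sqrt{2\log(4mr^2/\delta)}$ and $B_1=I_d$. In round $r$, draw $z_r\sim\mathcal N(Y,B_r^{-1})$ and put

$$
e_{ri}=R_r\big(a_i^\top B_r^{-1}a_i\big)^{1/2}.
$$

Stop if $s_i(z_r)\ge2e_{ri}$ for all $i$. Otherwise, let $u_{ri}=s_i(z_r)_++e_{ri}$. Choose $B_{r+1}\succ0$ to minimize $\Psi$, within an additive error $2^{-r}\Psi(I_d)$, subject to

$$
e_{r+1,i}\le u_{ri}/16\quad\text{for all }i .
$$

Taking the first suitable matrix in a list of the rational matrices makes this choice measurable. On stopping, report

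$$
\hat b=Y+\sum_rB_r(Y-z_r),\qquad\hat\Sigma=I_d+\sum_rB_r .
$$

*Number of rounds.* Call round $r$ accurate if $|s_i(z_r)-s_i(Y)|\le e_{ri}$ for all $i$. Given $Y$ and the past, this fails with probability at most $\delta/(4r^2)$. All rounds are therefore accurate with probability at least $1-0.42\delta$.

In an accurate round, $s_i(Y)\le u_{ri}\le s_i(Y)+2e_{ri}$. Hence

$$
e_{r+1,i}\le s_i(Y)/16+e_{ri}/8 .
$$

An accurate round with $e_{ri}\le s_i(Y)/3$ for all $i$ stops the procedure. By the Borel–Cantelli lemma, the procedure stops almost surely. If all rounds are accurate, then $e_{ri}\le s_i(Y)/14+8^{1-r}R_1$, and at most $\bar r$ rounds are used.

*Size of the covariance.* Suppose that all rounds are accurate. For every $B\in\mathcal B(Y)$, the matrix $256R_{r+1}^2B$ is a feasible choice of $B_{r+1}$. Hence

$$
\Psi(B_{r+1})\le256R_{r+1}^2\Psi^*(Y)+2^{-r}\Psi(I_d).
$$

Subadditivity gives the stated bound.

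*Validity.* The matrices and the stopping decision depend only on the draws made so far. The likelihood of the whole transcript given $Y=y$ is thus $\prod_r\phi(z_r;y,B_r^{-1})$. Given the transcript, $Y$ is Gaussian with precision $\hat\Sigma$, conditioned on $K$.

If the last round $r$ is accurate, then

$$
s_i(Y)\ge e_{ri}\ge(a_i^\top\hat\Sigma^{-1}a_i)^{1/2}\quad\text{for all }i .
$$

So $\varepsilon(1)\le0.42\delta$ in Lemma A.1, and removing the truncation costs at most $0.42\delta/(1-e^{-1})<\delta$. Without the truncation, the score calculation in the proof of Theorem 4.1 gives $\hat b\sim\mathcal N(\beta,\hat\Sigma)$ given the transcript.

**(b) Converse.** Fix $i$ and $x>0$, and put $\beta'=\beta-a_i/x$. On $\{s_i(Y)\le x\}$,

$$
\frac{d\mathbb P_{\beta'}}{d\mathbb P_\beta}=\frac{e^{-s_i(Y)/x}}{\mathbb E_\beta e^{-s_i(Y)/x}}\ge e^{-1}.
$$

Let $\mathcal F=\{a_i^\top\hat\Sigma^{-1}a_i>8x^2\log(1/\delta)\}$. Let $\mathcal G$ be the event that $\hat b$ is closer to $\beta'$ than to $\beta$ in the metric $\hat\Sigma^{-1}$.

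In the ideal experiment, on $\mathcal F$, each error probability of this test is at most $\bar\Phi(\sqrt{2\log(1/\delta)})\le\delta/2$. Therefore

$$
e^{-1}\,\mathbb P_\beta(\mathcal F,\ s_i(Y)\le x)\le\mathbb P_\beta(\mathcal F\cap\mathcal G)+\mathbb P_{\beta'}(\mathcal F\cap\mathcal G^c)\le3\delta. \tag{16}
$$

Under $\mathbb P_\beta$, the variable $s_i(Y)$ is positive and has a log-concave survival function, by (F2). Let $\nu$ be its median. Then $\mathbb P_\beta(s_i(Y)>t\nu)$ is at least $2^{-t}$ for $t\le1$, and at most $2^{-t}$ for $t\ge1$. It follows that $s_i(Y)\in[\delta\nu,\nu/\delta]$ with probability at least $1-2\delta$.

Cover this range by at most $C\log(1/\delta)$ intervals of the form $(x/2,x]$, and apply (16) to each. Outside an event of probability $C\delta\log(1/\delta)$,

$$
a_i^\top\hat\Sigma^{-1}a_i\le32\log(1/\delta)\,s_i(Y)^2 .
$$

A union bound over $i$ completes the proof. $\square$

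### A.6 Proof of Proposition 4.1

Draw $U$ uniformly on $[0,1]$, and put $A=\varrho(Y)e^{-U}$. Given $Y=y$, the density of $A$ is

$$
a^{-1}1\{a\le\varrho(y)\le ea\}.
$$

Let $b=4/(\delta A)^2$ and draw $z\sim\mathcal N(Y,b^{-1}I_d)$. Set

$$
\hat b=Y+b(Y-z),\qquad\hat\Sigma=(1+b)I_d .
$$

Since $A\ge\varrho(Y)/e$ and $4e^2<30$, the matrix $\hat\Sigma$ satisfies the stated bound.

Given $(A,z)$, the vector $Y$ is Gaussian with precision $\hat\Sigma$, conditioned on $\{A\le\varrho\le eA\}$. A displacement within the ellipsoid of radius $r$ changes $\varrho/A$ by at most $r\delta/2$. At the observed point, $\varrho/A=e^U$, whose density on $[1,e]$ is at most $1$. Hence $\varepsilon(r)\le r\delta$.

Letting $r\downarrow0$ in Lemma A.1 shows that removing the truncation costs at most $\delta$. The score calculation in the proof of Theorem 4.1 then gives the ideal experiment. $\square$
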